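# A Sharp Max-Flow Min-Cut Theorem for Log-Concave Metropolis Chains on $\mathbf R^n$ with Acceptance Rate Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random walk Metropolis chain on $\mathbf R^n$ with a log-concave target, a spherically symmetric log-concave proposal, and mean acceptance rate at least $\alpha>0$. We prove that there are canonical paths whose lower bound for Cheeger's constant is within a factor $C_\alpha\sqrt{\log(n+1)}$ of the true value. We also prove that the Poincaré inequality of such a chain extends to maps into arbitrary separable metric spaces, at the cost of a factor $C_\alpha\log(n+1)$. Both orders in $n$ are optimal, already for uniform distributions on convex bodies.

## 1. Introduction

The method of canonical paths bounds the convergence rate of a reversible Markov chain by joining all pairs of states without overloading any transition. It was developed for finite chains by Jerrum and Sinclair (1989), Diaconis and Stroock (1991) and Sinclair (1992). Yuen (1997, 2000) carried it over to $\mathbf R^n$. For later applications to Metropolis chains on grids, see Saloff-Coste and Uluatam (2022).

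On a convex set, Yuen (1997) uses straight paths with $b$ equal steps, and a Jacobian $b^n$ enters the bound. His general theorem allows other paths, but he notes that suitable ones need not exist. The exponential loss cannot be removed for straight paths (Example 3.1). The polynomial bounds known in high dimension come instead from isoperimetric inequalities; see Dyer, Frieze and Kannan (1991), Lovász and Simonovits (1993) and Andrieu et al. (2024). This leaves the question of how much the *best* paths on $\mathbf R^n$ must lose.

For a chain with $N$ states, the best fractional paths lose at most a factor $O(\log N)$, and expanders attain this (Leighton and Rao (1999), Sinclair (1992)). For a grid in $\mathbf R^n$, that factor is at least of order $n$, and it diverges as the grid is refined. For Gaussian measure, efficient continuous paths come from the rotation argument of Maurey and Pisier (Pisier (1986)). Fu and Gao (2026) prove related vector-valued inequalities on product spaces.

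We answer the question for Metropolis chains with a log-concave target, a spherically symmetric log-concave proposal, and mean acceptance rate bounded below. The worst-case loss has exact order $\sqrt{\log n}$. The class includes Gaussian proposals and the ball walk, and the target need not be smooth, strongly log-concave or isotropic. The result determines the strength of the path method. It is an existence theorem, and does not itself give a new numerical estimate of Cheeger's constant.

The rest of this section fixes notation and shows that it suffices to join a fixed fraction of the pairs. Section 2 states the theorems and constructs the paths. Section 3 gives examples, one of which proves sharpness.

### 1.1. *Basic notations.*

Let $P$ be a Markov kernel on $\mathbf R^n$, reversible with respect to a probability measure $\pi$ with density $q$. Let $Q$ be the restriction of $\pi(dx)P(x,dy)$ to $\{x\ne y\}$. It is a symmetric measure of mass at most 1. Cheeger's constant and the spectral gap are
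$$k=\inf_{0<\pi(A)<1}\frac{Q(A\times A^c)}{\pi(A)\pi(A^c)},\qquad
\operatorname{gap}=\inf_f\frac{\int (f(x)-f(y))^2\,dQ}{2\operatorname{Var}_\pi f}\le 2 .$$
Lawler and Sokal (1988) proved that
$$k^2/8\le \operatorname{gap}\le k. \tag{1}$$
We assume $k>0$ throughout.

A *path* is a finite sequence $\gamma=(z_0,\dots,z_m)$. Its *steps* are the pairs $(z_{i-1},z_i)$, and its *end pair* is $(z_0,z_m)$. The *load* of a random path is the measure
$$B\mapsto \mathbf E\,\#\{i:(z_{i-1},z_i)\in B\}.$$
A *system of canonical paths* $\Gamma$ is a Borel choice of one path $\gamma_{xy}$ from $x$ to $y$ for each pair $(x,y)$. Its *congestion* $\rho(\Gamma)$ is the least $R$ such that the load of $\gamma_{XY}$, with $(X,Y)\sim\pi\otimes\pi$, is at most $RQ$. Since each path from $A$ to $A^c$ has a step in $A\times A^c$,
$$k\ge 1/\rho(\Gamma). \tag{2}$$
The theorems of Yuen (1997) estimate this bound for particular systems. We study $\rho=\inf_\Gamma\rho(\Gamma)$.

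We write $G$ for a standard Gaussian vector, $\varphi_r$ for the density of $rG$, and $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$. The Poincaré constant $C_P(\mu)$ is the least $\Lambda$ such that $\operatorname{Var}_\mu f\le\Lambda\int|\nabla f|^2d\mu$ for all Lipschitz $f$. The letters $c,C$ denote positive universal constants, and $C_\alpha$ depends only on $\alpha$. Their values may change from line to line.

### 1.2. *Completing a partial system of paths.*

The next proposition needs no convexity. It combines single-commodity flow duality (see Lovász (2021) for measurable spaces) with the random intermediate destinations of Valiant (1982).

**Proposition 1.1.** Suppose that some random path has load at most $RQ$, and that its end pair has law $\eta\le M\,\pi\otimes\pi$. Then
$$\rho\le 2R+8M/k .$$

**Proof.** Put $\nu=\pi\otimes\pi$. On the state space $\mathbf R^n\times\mathbf R^n$, let $Q^{(2)}$ be the sum of the two step measures in which one coordinate moves according to $Q$, while the other is $\pi$-distributed and stays fixed. Subadditivity of the variance gives $Q^{(2)}(A\times A^c)\ge k\nu(A)\nu(A^c)$. Also
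$$|\eta(A)-\nu(A)|\le M\min\{\nu(A),\nu(A^c)\}\le 2M\nu(A)\nu(A^c).$$
Integrating over level sets, we get for bounded Borel $f$
$$\Big|\int f\,d(\eta-\nu)\Big|\le\frac Mk\int|f(v)-f(u)|\,Q^{(2)}(du,dv).$$
By the Hahn–Banach theorem in $L^1(Q^{(2)})$, there is a function $j$ with $|j|\le M/k$ such that
$$\int f\,d(\eta-\nu)=\int (f(v)-f(u))\,j(u,v)\,dQ^{(2)}$$
for all such $f$. We may take $j$ antisymmetric. Then $J=2j^+Q^{(2)}$ is at most $(2M/k)Q^{(2)}$, and its first and second marginals satisfy
$$m:=\nu+J_2=\eta+J_1 .$$

Let $T$ be the sub-Markov kernel with $m(du)T(u,dv)=J(du,dv)$. Start from $\nu$ and move by $T$, stopping at $u$ with the remaining probability $(d\eta/dm)(u)$. Since $\nu+mT=m$, induction gives $\sum_i\nu T^i\le m$. So the process stops almost surely, and its load is at most $J$. Its final law is at most $\eta$, hence equal to $\eta$.

This process moves $(x,y)\sim\nu$ to $(x',y')\sim\eta$, one coordinate at a time. Follow the first coordinate from $x$ to $x'$. Continue with the given random path, conditioned to have end pair $(x',y')$. Then follow the second coordinate backwards to $y$. The resulting random path has end law $\pi\otimes\pi$ and load at most $(R+4M/k)Q$.

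It remains to remove the randomness. As the ends are independent, we can represent this path as $\Psi(X,u)$, where $X\sim\pi$ is its starting point, $u$ is an independent uniform variable on $[0,1)$, and the final point depends only on $u$. Let $F$ be a Borel map sending $\pi$ to the uniform law, and put $u=F(x)+F(y)\pmod 1$. Under $\pi\otimes\pi$, this $u$ is uniform, independent of $x$, and also independent of $y$. Let $\gamma_{xy}$ be $\Psi(x,u)$ followed by the reversal of $\Psi(y,u)$. On the null set where this fails to define a path from $x$ to $y$, take $\gamma_{xy}=(x,y)$. The load is at most $2(R+4M/k)Q$. ∎

## 2. Upper Bound for the Congestion

Let $q=e^{-U}$, where $U:\mathbf R^n\to(-\infty,\infty]$ is convex and lower semicontinuous. Let $\xi$ have a spherically symmetric log-concave density $p$. From $x$, the Metropolis chain proposes $y=x+\xi$ and accepts with probability $\min\{1,q(y)/q(x)\}$. Thus
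$$Q(dx,dy)=\min\{q(x),q(y)\}\,p(y-x)\,dx\,dy .$$
The total mass of $Q$ is the *mean acceptance rate*.

**Theorem 2.1.** If such a chain has mean acceptance rate at least $\alpha\in(0,1)$, then
$$\frac1k\le\rho\le C_\alpha\frac{\sqrt{\log(n+1)}}{k}.$$

**Theorem 2.2.** Under the same assumptions, every Borel map $f$ from $\mathbf R^n$ into a separable metric space with metric $d$ satisfies
$$\iint d(f(x),f(y))^2\,\pi(dx)\pi(dy)\le C_\alpha\frac{\log(n+1)}{\operatorname{gap}}\int d(f(x),f(y))^2\,dQ .$$

**Theorem 2.3.** For every $n$, every $\alpha\in(0,1)$ and every $p$ as above, there are a uniform distribution on a convex body and a rescaling of $p$ with the following properties. The mean acceptance rate is at least $\alpha$, and $\rho\ge c\sqrt{\log(n+1)}/k$. Moreover, for the identity map into $(\mathbf R^n,\|\cdot\|_\infty)$, the reverse of the inequality in Theorem 2.2 holds with $c$ in place of $C_\alpha$.

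Theorem 2.3 is proved in Example 3.2. For the upper bounds, we first construct paths with exactly Gaussian increments, which may leave the support of $\pi$. We then move them into the support. Finally, we replace their steps by Metropolis steps.

By scaling, we assume in this section that $\xi$ has covariance $I$. Then $\xi_1$ is log-concave with variance 1, so its density is at most 1. Consequently
$$\int\min\{p(z),p(z-v)\}\,dz\ge1-|v|,\qquad \mathbf P(|\xi|\le\varepsilon\sqrt n)\le6\varepsilon. \tag{3}$$
Indeed, $p$ is radially non-increasing, so the integral equals $\mathbf P(|\xi_1|>|v|/2)$. For the second bound, conditionally on $|\xi|\le\varepsilon\sqrt n$, Chebyshev's inequality gives $|\xi_1|\le2\varepsilon$ with probability at least $3/4$.

### 2.1. *Paths with Gaussian increments.*

The first lemma finds one point that is an exact Gaussian step away from each of two given points. It uses the forward–backward decomposition of Lyons and Zheng (1988), which Naor et al. (2006) applied in metric geometry. It also uses Maurey's device of completing a martingale to a Gaussian vector; see Eldan and Lehec (2014) and Song (2026). Here the same completion serves both directions of time.

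**Lemma 2.4.** Let $\Phi:\mathbf R^d\to\mathbf R^N$ be smooth and $L$-Lipschitz. Let $W,W'$ be jointly Gaussian standard vectors with cross-covariance $e^{-s}I$, and let $\tau^2\ge L^2s/2$. Then $(W,W')$ can be coupled with a vector $Y$ such that

- $Y-\Phi(W)$ has law $N(0,\tau^2I)$ and is independent of $W$;
- $Y-\Phi(W')$ has law $N(0,\tau^2I)$ and is independent of $W'$.

**Proof.** Realize $(W,W')$ as $(W_0,W_s)$ for the stationary process $dW_r=-W_r\,dr+\sqrt2\,dB_r$, whose generator we call $\mathcal L$. Put
$$\Sigma=\frac12\int_0^s (D\Phi\, D\Phi^{T})(W_r)\,dr\le\tau^2I .$$
With $G$ independent of the process, define
$$Y=\frac{\Phi(W_0)+\Phi(W_s)}2-\frac12\int_0^s\mathcal L\Phi(W_r)\,dr+(\tau^2I-\Sigma)^{1/2}G .$$
By Itô's formula, $Y-\Phi(W_0)=M+(\tau^2I-\Sigma)^{1/2}G$, where $M=2^{-1/2}\int_0^sD\Phi(W_r)\,dB_r$ has the bounded quadratic variation $\Sigma$. Hence, for $u\in\mathbf R^N$,
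$$\mathbf E\big[e^{u\cdot(Y-\Phi(W_0))}\mid W_0\big]
=e^{\tau^2|u|^2/2}\,\mathbf E\big[e^{u\cdot M-u\cdot\Sigma u/2}\mid W_0\big]=e^{\tau^2|u|^2/2}.$$
This is the first assertion. The reversal $r\mapsto s-r$ preserves both the law of the process and the formula for $Y$, which gives the second. ∎

We shall apply this to the map from the noise of a Langevin diffusion to its position at time $T$. Related Lipschitz maps on Wiener space are studied by Mikulincer and Shenfeld (2024). The time $T$ must be long enough for the starting point to be partly forgotten. Liang, Mitra and Wibisono (2024) give such estimates under strong log-concavity. We need one in terms of the Poincaré constant, and use the quadratic form on vector fields familiar from Helffer and Sjöstrand (1994).

**Lemma 2.5.** Let $\mu=e^{-V}dx$ be a probability measure on $\mathbf R^N$, where $V$ is smooth and convex and each derivative of order at least 2 is bounded. Let $X_t^x$ solve $dX_t=-\nabla V(X_t)dt+\sqrt2\,dB_t$ with $X_0=x$. If $\Lambda=C_P(\mu)$ and $T=\Lambda(1+2\log N)$, then
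$$\int\|\operatorname{Law}(X_T^x)-\mu\|_{TV}\,\mu(dx)\le\tfrac12 .$$

**Proof.** Write $H=\nabla^2V$, and give matrices the Hilbert–Schmidt norm. For a smooth bounded vector field $u$ with bounded derivatives, put
$$\mathcal E(u)=\int(|Du|^2+u\cdot Hu)\,d\mu,\qquad \delta u=\operatorname{div}u-\nabla V\cdot u .$$
Two integrations by parts give
$$\int(\delta u)^2d\mu=\int\big(\operatorname{tr}((Du)^2)+u\cdot Hu\big)d\mu\le\mathcal E(u).$$
With bars denoting $\mu$-means, it follows that
$$|\bar u|^2=-\int \bar u\cdot(x-\bar x)\,\delta u\,d\mu\le|\bar u|\sqrt{\Lambda\,\mathcal E(u)} .$$
The Poincaré inequality also gives $\int|u-\bar u|^2d\mu\le\Lambda\mathcal E(u)$. Therefore
$$\int|u|^2d\mu\le2\Lambda\,\mathcal E(u). \tag{4}$$

Drive all the $X^x$ by the same Brownian motion. The matrix $J_t=D_xX_t^x$ satisfies $\dot J_t=-H(X_t^x)J_t$. Let $A_t(x)=\mathbf E J_t^TJ_t$. By the assumptions on $V$, this matrix and its spatial derivatives are bounded on bounded time intervals. The Markov property gives $A_{t+s}(x)=\mathbf E[J_s^TA_t(X_s^x)J_s]$, and so
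$$\partial_tA_t=(\Delta-\nabla V\cdot\nabla)A_t-HA_t-A_tH,\qquad A_0=I .$$
Applying (4) to the columns of $A_t$, we obtain
$$\frac d{dt}\int|A_t|^2d\mu=-2\int|DA_t|^2d\mu-4\int\operatorname{tr}(A_tHA_t)\,d\mu\le-\frac1\Lambda\int|A_t|^2d\mu .$$
Thus $\int\mathbf E|J_t|^2d\mu=\int\operatorname{tr}A_t\,d\mu\le Ne^{-t/(2\Lambda)}$. Take $t=2\Lambda\log N$, and apply the Poincaré inequality to $x\mapsto X_t^x$ with the noise fixed. This yields
$$\iint\mathbf E|X_t^x-X_t^y|^2\,\mu(dx)\mu(dy)\le2\Lambda .$$

For convex $V$, the relative entropy of $\operatorname{Law}(X_s^x)$ with respect to $\operatorname{Law}(X_s^y)$ is at most $|x-y|^2/(4s)$ (Bobkov, Gentil and Ledoux (2001)). By Pinsker's inequality, their total variation distance is at most $|x-y|/\sqrt{8s}$. Running the diffusion for a further time $s=\Lambda$, we get
$$\iint\|\operatorname{Law}(X_T^x)-\operatorname{Law}(X_T^y)\|_{TV}\,\mu(dx)\mu(dy)\le\tfrac12 .$$
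Since $\mu$ is invariant, the lemma follows by convexity. ∎

**Proposition 2.6.** Let $\mu$ be a log-concave probability measure on $\mathbf R^N$ and let $\tau>0$. Let $b\ge2$ be an integer with
$$b>\frac2\tau\sqrt{C_P(\mu)(1+2\log N)} .$$
Then there are random vectors $Z_0,\dots,Z_b,Y_1,\dots,Y_b$ such that:

(a) each of $(Z_{i-1},Y_i)$ and $(Z_i,Y_i)$ has the law of $(Z,Z+\tau G)$, where $Z\sim\mu$ is independent of $G$;

(b) $\|\operatorname{Law}(Z_0,Z_b)-\mu\otimes\mu\|_{TV}\le1/2$.

**Proof.** First let $\mu$ and $T$ be as in Lemma 2.5. For $h=T/m$, let $\Phi_x(w_1,\dots,w_m)$ be the final point of the Euler scheme
$$x_0=x,\qquad x_j=x_{j-1}-h\nabla V(x_{j-1})+\sqrt{2h}\,w_j .$$
For large $m$, the map $x\mapsto x-h\nabla V(x)$ is 1-Lipschitz. Hence $\Phi_x$ is $\sqrt{2T}$-Lipschitz.

We now use the Maurey–Pisier rotation. Take $X\sim\mu$ and standard Gaussian vectors $W,W^*$ in $\mathbf R^{Nm}$, all independent. Let $\theta$ be $1/b$ of a right angle, and set
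$$Z_i=\Phi_X(W\cos i\theta+W^*\sin i\theta).$$
Consecutive arguments have correlation $\cos\theta=e^{-s}$, where $s\le\theta^2\le4/b^2$. So $Ts\le\tau^2$. Apply Lemma 2.4 conditionally on $X$, and draw each $Y_i$ from the resulting conditional law given $(Z_{i-1},Z_i)$. Then (a) holds with $\mu$ replaced by the law of $\Phi_X(W)$.

Let $m\to\infty$. The Euler scheme converges in law to the diffusion, so the joint laws are tight and every limit point satisfies (a). Put $\nu_x=\operatorname{Law}(X_T^x)$. In the limit, $(Z_0,Z_b)$ has law $\int\nu_x\otimes\nu_x\,\mu(dx)$, whereas $\mu\otimes\mu=\int\mu\otimes\nu_x\,\mu(dx)$. Thus Lemma 2.5 gives (b).

For general $\mu$, let $\mu_\varepsilon=\mu*\varphi_\varepsilon$. It is log-concave, and $C_P(\mu_\varepsilon)\le C_P(\mu)+\varepsilon^2$. Up to constants depending on $\varepsilon$, the derivatives of order at least 2 of its potential are cumulants of the law of $Z$ given $Z+\varepsilon G$. That law is $\varepsilon^{-2}$-strongly log-concave, so these derivatives are bounded. For small $\varepsilon$, the first part therefore applies with the same $b$. Take a weak limit point as $\varepsilon\to0$, using the lower semicontinuity of total variation for (b). ∎

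**Remark.** By (b), the minimum of $\operatorname{Law}(Z_0,Z_b)$ and $\mu\otimes\mu$ has mass at least $1/2$. So, after adding randomness, we can condition on an event of probability at least $1/2$ to obtain
$$\operatorname{Law}(Z_0,Z_b)\le2\,\mu\otimes\mu. \tag{5}$$
This conditioning at most doubles the law of any other random variable.

### 2.2. *Moving the paths into the support.*

We work on the epigraph $K=\{(x,t):t\ge U(x)\}\subset\mathbf R^{n+1}$, with the log-concave probability measure
$$\tilde\pi(dx,dt)=e^{-t}\mathbf 1_K(x,t)\,dx\,dt .$$
Its $x$-marginal is $\pi$.

**Lemma 2.7.** $C_P(\tilde\pi)\le17/\operatorname{gap}$.

**Proof.** It suffices to consider bounded Lipschitz $f$. Let $F(x)$ be the conditional mean of $f$ given $x$, and let $\|\cdot\|$ be the norm of $L^2(\tilde\pi)$. Given $x$, the variable $t-U(x)$ is standard exponential, with Poincaré constant 4. So $\|f-F\|\le2\|\partial_tf\|$.

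Consider
$$\tilde Q(dx,dy,dt)=e^{-t}\mathbf 1_K(x,t)\mathbf 1_K(y,t)\,p(y-x)\,dx\,dy\,dt .$$
Its $(x,y)$-marginal is $Q$. Its $(x,t)$- and $(y,t)$-marginals are at most $\tilde\pi$. Writing $v=y-x$, we have almost everywhere
$$(f(y,t)-f(x,t))^2\le\int_0^1(v\cdot\nabla_xf(x+rv,t))^2\,dr,$$
and the segment lies in $K$. Translate $x$ by $rv$ and use $\operatorname{Cov}\xi=I$. This gives $\int(f(y,t)-f(x,t))^2d\tilde Q\le\|\nabla_xf\|^2$. By the triangle inequality,
$$\int(F(x)-F(y))^2dQ\le(4\|\partial_tf\|+\|\nabla_xf\|)^2\le17\|\nabla f\|^2 .$$
Hence
$$\operatorname{Var}_{\tilde\pi}f=\|f-F\|^2+\operatorname{Var}_\pi F\le\Big(4+\frac{17}{2\operatorname{gap}}\Big)\|\nabla f\|^2 ,$$
and $\operatorname{gap}\le2$ finishes the proof. ∎

Next we select a part of the target from which proposals, even slightly enlarged ones, are often accepted. Put $\lambda=1+\alpha/2$.

**Lemma 2.8.** There are a log-concave function $q_0=e^{-U_0}\le q$, with $U_0$ lower semicontinuous, and a number $s\in(0,1]$ depending only on $\alpha$, such that
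$$\mathbf P\big(q(x+\lambda\xi)\ge q_0(x)\big)\ge\alpha/4\quad\text{for every }x, \tag{6}$$
$$\mathbf E\int\min\{q_0(x),q_0(x+sG)\}\,dx\ge\alpha^2/32. \tag{7}$$

**Proof.** For an integrable log-concave $g$, let $D_g(v)=\int(g(x)-g(x+v))^+dx$. The sets $\{g>r\}$ meet lines in intervals, so
$$D_g(v)=\int_0^\infty\!\!\int_{v^\perp}\min\big\{|v|,\ \operatorname{length}(\{g>r\}\cap(y+\mathbf Rv))\big\}\,dy\,dr .$$
Thus $D_g$ increases with $g$, and $D_g(\lambda v)\le\lambda D_g(v)$.

By assumption $\mathbf ED_q(\xi)\le1-\alpha$. Hence
$$\int\mathbf P((x+\lambda\xi,t)\in K)\,d\tilde\pi=1-\mathbf ED_q(\lambda\xi)\ge\alpha/2 .$$
Therefore the set
$$K_0=\{(x,t)\in K:\mathbf P((x+\lambda\xi,t)\in K)\ge\alpha/4\}$$
has $\tilde\pi(K_0)\ge\alpha/4$. It is convex by Prékopa's theorem, closed, and stable under increasing $t$. So it is the epigraph of a lower semicontinuous convex function $U_0\ge U$. Then (6) holds, and $\int q_0\ge\alpha/4$.

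The function $1-D_q$ is log-concave by Prékopa's theorem, and equals 1 at the origin. With probability at least $\alpha/2$ we have $1-D_q(\xi)\ge\alpha/2$. On this event, $D_q(r\xi)\le\alpha/8$ for $0\le r\le\varepsilon$, where $\varepsilon\in(0,1)$ is defined by $(\alpha/2)^\varepsilon=1-\alpha/8$.

Couple $G$ and $\xi$ to have the same direction. By (3) and Markov's inequality, each of the events $|\xi|<\alpha\sqrt n/48$ and $|G|>\sqrt{8n/\alpha}$ has probability at most $\alpha/8$. Take $s=\varepsilon(\alpha/48)\sqrt{\alpha/8}$. Then, with probability at least $\alpha/4$,
$$\int\min\{q_0(x),q_0(x+sG)\}\,dx=\int q_0-D_{q_0}(sG)\ge\frac\alpha4-D_q(sG)\ge\frac\alpha8 .$$
This proves (7). ∎

For a finite spherically symmetric measure $\kappa$ on $\mathbf R^n$, define the symmetric measure $Q_\kappa$ by
$$\int w\,dQ_\kappa=\iint w(x,x+v)\min\{q_0(x),q_0(x+v)\}\,dx\,\kappa(dv).$$

**Proposition 2.9.** Let $\kappa=N(0,\frac13s^2I)$. There is a random path in $\mathbf R^n$ whose end pair has law at most $C_\alpha\,\pi\otimes\pi$, and whose load is at most
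$$C_\alpha\sqrt{\log(n+1)/\operatorname{gap}}\;Q_\kappa .$$

**Proof.** For $z\in\mathbf R^{n+1}$, put $\ell_r(z)=\mathbf P(z+rG\in K_0)$, and let $\beta=\alpha^2/128$. The last coordinate of $G$ is positive with probability $1/2$, so (7) gives $\int_{K_0}\ell_s\,d\tilde\pi\ge2\beta$. Hence the convex set
$$K_1=\{z\in K_0:\ell_s(z)\ge\beta\}$$
has $\tilde\pi(K_1)\ge\beta$. Let $\mu$ be $\tilde\pi$ conditioned on $K_1$.

Milman (2009, Theorems 1.5 and 5.5) proved that two log-concave measures at total variation distance at most $1-\beta$ have Poincaré constants within a factor depending only on $\beta$. With Lemma 2.7, this gives $C_P(\mu)\le C_\alpha/\operatorname{gap}$. So Proposition 2.6 applies to $\mu$ with
$$\tau=s/\sqrt6,\qquad b\le C_\alpha\sqrt{\log(n+1)/\operatorname{gap}} .$$
Given the vectors it provides, draw $Z_i'$ from $N(Y_i,\tau^2I)$ conditioned on $K_0$. We use the path $Z_0,Z_1',Z_1,\dots,Z_b',Z_b$.

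The pairs $(Z_{i-1},Z_i')$ and $(Z_i,Z_i')$ have the same density. Writing $m=(z+z')/2$, it equals
$$\mu(z)\mathbf 1_{K_0}(z')\int\frac{\varphi_\tau(y-z)\varphi_\tau(z'-y)}{\ell_\tau(y)}\,dy
=\mu(z)\mathbf 1_{K_0}(z')\,\varphi_{\sqrt2\tau}(z'-z)\;\mathbf E\frac1{\ell_\tau(m+\tau G/\sqrt2)}. \tag{8}$$

To bound the expectation, let $T_rf(g)=\mathbf Ef(rg+\sqrt{1-r^2}\,G)$. The reverse hypercontractive inequality of Borell (1982), with exponents $-1$ and $1/3$, states that
$$\mathbf E[1/T_rf(G)]\le(\mathbf Ef(G)^{1/3})^{-3}\qquad\text{for }f\ge0\text{ and }r=1/\sqrt3 .$$
For $f(g)=\mathbf 1_{K_0}(m+sg/2)$, we have $T_rf(g)=\ell_\tau(m+\tau g/\sqrt2)$. So the expectation in (8) is at most $\ell_{s/2}(m)^{-3}$.

Now let $z\in K_1$ and $z'\in K_0$. By convexity, $z+sg\in K_0$ implies $m+sg/2\in K_0$. Hence $\ell_{s/2}(m)\ge\ell_s(z)\ge\beta$. With $z=(x,t)$ and $z'=(x',t')$, the density (8) is therefore at most
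$$\beta^{-4}e^{-t}\,\mathbf 1_{\{t\ge U_0(x),\ t'\ge U_0(x')\}}\,\varphi_{\sqrt2\tau}(t'-t)\,\varphi_{\sqrt2\tau}(x'-x).$$
Integrate over $t$ and $t'$, dropping either of the two constraints. The density of $(x,x')$ is at most
$$\beta^{-4}\min\{q_0(x),e^{\tau^2}q_0(x')\}\,\varphi_{\sqrt2\tau}(x'-x).$$
So, after projection to $\mathbf R^n$, each of the $2b$ steps has law at most $2\beta^{-4}Q_\kappa$. Finally, condition as in (5). The load is then at most $8b\beta^{-4}Q_\kappa$, and the end pair has law at most $2\beta^{-2}\pi\otimes\pi$. ∎

### 2.3. *Extension to general proposals.*

In high dimension, $\kappa$ may be nearly singular with respect to the law of $\xi$. We change the law of the increments by replacing a step with two steps through a new point.

**Lemma 2.10.** Let $\kappa$ be a spherically symmetric probability measure with $\int|v|\,d\kappa\le\sqrt n$. To each pair $(x,x')$ with $q_0(x)q_0(x')>0$, one can measurably assign a random path from $x$ to $x'$ so that the loads, integrated against $Q_\kappa(dx,dx')$, total at most $C_\alpha Q$.

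**Proof.** Write $v=x'-x$, and set $A=24\alpha^{-3/2}$ and $B=\alpha\sqrt n/48$. Call $v$ *short* if $|v|\le\alpha/8$, and *medium* if $A\le|v|\le B$.

We first treat a finite spherically symmetric measure $\kappa'$, of mass $|\kappa'|$, carried by the short vectors or by the medium vectors. We use paths $(x,z,x')$ and show that each of the two steps has integrated load at most $(8/\alpha)|\kappa'|Q$. Put
$$h=\min\{q_0(x),q_0(x')\},\qquad L=\{q\ge h\}.$$
The set $L$ is convex and contains $x$ and $x'$.

*Short steps.* By (6) and convexity, $\mathbf P(x+\xi\in L)\ge\alpha/4$. By (3), the function
$$z\mapsto\mathbf 1_L(z)\min\{p(z-x),p(z-x')\}$$
has integral at least $\alpha/8$. Draw $z$ from its normalization. We have
$$h\,\mathbf 1_L(z)\le\min\{q(x),q(z)\}. \tag{9}$$
So the integrated load of $(x,z)$ is at most $(8/\alpha)|\kappa'|Q$. The same argument applies to $(z,x')$.

*Medium steps.* These occur only when $n\ge2$. Let $m=(x+x')/2$ and $a=|v|/2$. Decompose $\xi=\xi_\parallel+\xi_\perp$ along and perpendicular to $v$. When $|\xi|\ge a$, define
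$$z=m+\sqrt{|\xi|^2-a^2}\;\xi_\perp/|\xi_\perp| .$$
Then $|z-x|=|z-x'|=|\xi|$. We claim that $z\in L$ whenever
$$m+\lambda\xi\in L,\qquad|\xi_\parallel|\le a(1-1/\lambda),\qquad|\xi|\ge a. \tag{10}$$
To see this, join $m+\lambda\xi$ to whichever of $x,x'$ lies on the other side of the hyperplane $m+v^\perp$. The segment lies in $L$, and meets the hyperplane at $m+u\xi_\perp$, where
$$u=\frac{a\lambda}{a+\lambda|\xi_\parallel|}\ge1 .$$
Since $|\xi_\parallel|\le a$, the point $z$ lies between $m$ and $m+\xi_\perp$. This proves the claim.

As $q_0(m)\ge h$, the first event in (10) has probability at least $\alpha/4$ by (6). As $1-1/\lambda\ge\alpha/3$, the second fails with probability at most $9/(a\alpha)^2\le\alpha/16$. By (3), the third fails with probability at most $\alpha/16$. Thus $z$ is defined and belongs to $L$ with probability at least $\alpha/8$. We draw $z$ conditioned on this event.

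Before conditioning, $z-x$ is a function of $(v,\xi)$ that commutes with orthogonal transformations and has norm $|\xi|$. Its distribution under $\kappa'\otimes\operatorname{Law}(\xi)$, restricted to $|\xi|\ge a$, is therefore spherically symmetric, with radial part at most $|\kappa'|\operatorname{Law}(|\xi|)$. So this distribution is at most $|\kappa'|\operatorname{Law}(\xi)$. Conditioning costs at most $8/\alpha$, and (9) again gives the bound $(8/\alpha)|\kappa'|Q$. The step $(z,x')$ is symmetric.

*General steps.* Divide the segment from $x$ to $x'$ into $j=j(|v|)$ equal parts. If $B\ge2A$ and $|v|\ge A$, take $j=\lceil|v|/B\rceil$, so that $v/j$ is medium. Otherwise take $j=\max\{1,\lceil8|v|/\alpha\rceil\}$, so that $v/j$ is short. In the latter case, either $|v|$ or $n$ is bounded in terms of $\alpha$. Thus in both cases
$$j\le C_\alpha(1+|v|/\sqrt n).$$
By log-concavity, $q_0\ge h$ along the segment. Translating $x$ for each part, we see that the parts have integrated load at most $Q_{\kappa'}$, where $\kappa'$ is the image of $j\kappa$ under $v\mapsto v/j$. This measure is spherically symmetric and has mass at most $C_\alpha$. Apply the two constructions above to its short and medium parts. ∎

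**Proof of Theorem 2.1.** The lower bound is (2). For the upper bound, replace each step of the path in Proposition 2.9 as in Lemma 2.10. We obtain a random path with load at most $RQ$ and end law $\eta\le M\pi\otimes\pi$, where
$$R\le C_\alpha\sqrt{\log(n+1)/\operatorname{gap}},\qquad M\le C_\alpha. \tag{11}$$
Proposition 1.1 and (1) complete the proof. ∎

**Proof of Theorem 2.2.** By truncating the metric, we may assume that $D(x,y)=d(f(x),f(y))$ is bounded. Put $e^2=\int D^2dQ$. The triangle inequality along the path in (11) gives
$$\int D\,d\eta\le R\int D\,dQ\le Re .$$
Since $|D(x,y)-D(x',y)|\le D(x,x')$, subadditivity of the variance gives $\operatorname{Var}_{\pi\otimes\pi}D\le e^2/\operatorname{gap}$. As $\eta\le M\pi\otimes\pi$, the means of $D$ under $\eta$ and under $\pi\otimes\pi$ differ by at most $e\sqrt{M/\operatorname{gap}}$. Hence
$$\iint D^2\,d\pi\,d\pi\le\Big[\big(R+\sqrt{M/\operatorname{gap}}\big)^2+1/\operatorname{gap}\Big]e^2 ,$$
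and (11) gives the result. ∎

**Remarks.** 1. All the quantities in Theorems 2.1 and 2.2 are unchanged by invertible linear changes of coordinates. So the theorems also cover Gaussian proposals with any nonsingular covariance, and uniform proposals on centred ellipsoids.

2. Only the *mean* acceptance rate is assumed to be bounded below. A sharp corner may make $k$ very small. Proposition 1.1 routes the mass out of such a region at a cost of order $1/k$.

3. We do not know whether the dependence on $\alpha$ is necessary. For the Gibbs sampler of Example 3.3, the constants are universal at every step size.

## 3. Examples

In the first two examples, $\pi$ is uniform on a convex body $S$. The proposal increment is $\sigma\xi$, where $\xi$ is spherically symmetric and log-concave with covariance $I$.

**Example 3.1. Rounded convex bodies.**

(a) Suppose that $S$ is a union of balls of radius $r$, and that $\sigma\le r/(200n)$. The probability that a proposal stays in a ball is smallest at the boundary of the ball. So the acceptance probability at every point of $S$ is at least
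$$\mathbf P\big(\xi_1\le-\sigma|\xi|^2/(2r)\big)\ge\mathbf P\big(\xi_1\le-\tfrac1{20},\ |\xi|^2\le20n\big)\ge\tfrac25 .$$

We bound $k$ by the usual overlap argument. For $A\subset S$, the function $g(x)=\mathbf P(x+\sigma\xi\in A)$ is $1/\sigma$-Lipschitz by (3). Let
$$f=\min\{1,(5g-\tfrac12)^+\},\qquad E=\{x\in A:g(x)<0.3\}\cup\{x\in S\setminus A:g(x)>0.1\}.$$
From each point of $E$, the chain changes sides with probability at least $0.1$. Hence $\pi(E)\le20\,Q(A\times A^c)$. Outside $E$, we have $f=\mathbf 1_A$ and $\nabla f=0$ almost everywhere.

For log-concave $\pi$ one has $\iint|f(x)-f(y)|\,d\pi\,d\pi\le C\sqrt{C_P(\pi)}\int|\nabla f|\,d\pi$; see Milman (2009, Theorem 1.5). It follows that
$$\pi(A)\pi(A^c)\le C\big(1+\sqrt{C_P(\pi)}/\sigma\big)\pi(E).$$
Let $\Lambda$ be the largest eigenvalue of the covariance matrix of $\pi$. The Kannan–Lovász–Simonovits inequality, proved in Bizeul, Klartag and Lehec (2026), states that $C_P(\pi)\le C\Lambda$. Together with Theorem 2.1, this gives
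$$k\ge c\min\{1,\sigma/\sqrt\Lambda\},\qquad\rho\le C\big(1+\sqrt\Lambda/\sigma\big)\sqrt{\log(n+1)}. \tag{12}$$

(b) Let $S$ be the unit ball and $\sigma=1/(200n)$. Then $\Lambda=1/(n+2)$, so $\rho\le C\sqrt{n\log(n+1)}$.

Compare this with the system $\Gamma$ of straight paths with $b\ge2$ equal steps. Half of all pairs satisfy $x\cdot y\le0$. For such a pair, a vertex with index $i\in[b/3,2b/3]$ has squared norm at most $5/9$. The steps starting in the ball of that radius have $Q$-measure at most $(5/9)^{n/2}$. Hence, for every $b\ge2$,
$$\rho(\Gamma)\ge\tfrac12(9/5)^{n/2}.$$

**Example 3.2. A rounded cross-polytope: proof of Theorem 2.3.**

Let $X$ be uniform on $\{\|x\|_1\le n\}$. We can write $|X_i|=nE_i/(E_1+\dots+E_{n+1})$, with independent standard exponential variables $E_i$, and the denominator is independent of $X$. This gives
$$\operatorname{Cov}X=\frac{2n^2}{(n+1)(n+2)}I,\qquad\mathbf E\|X\|_\infty=\frac n{n+1}\sum_{i=1}^n\frac1i .$$
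Let $S$ be the closed Euclidean $r$-neighbourhood of this body. For small $r=r(n)\le1$, continuity of moments and Jensen's inequality give
$$\Lambda\le2,\qquad\iint\|x-y\|_\infty\,\pi(dx)\pi(dy)\ge\tfrac13\log(n+1).$$
The mean acceptance rate tends to 1 as $\sigma\to0$. Choose $\sigma\le r/(200n)$ so that it is at least $\alpha$. By (12) and (1), $k\ge c\sigma$ and $\operatorname{gap}\ge c\sigma^2$.

The vectors $\xi$ and $G$ are spherically symmetric and have the same second moment. Hence
$$\int\|x-y\|_\infty^2\,dQ\le\sigma^2\mathbf E\|\xi\|_\infty^2=\sigma^2\mathbf E\|G\|_\infty^2\le C\sigma^2\log(n+1).$$
For any system $\Gamma$, the triangle inequality along its paths now gives
$$\rho(\Gamma)\ge\frac{\iint\|x-y\|_\infty\,d\pi\,d\pi}{\int\|x-y\|_\infty\,dQ}\ge\frac{c\sqrt{\log(n+1)}}\sigma\ge\frac{c\sqrt{\log(n+1)}}k .$$
The same estimates give
$$\frac{\iint\|x-y\|_\infty^2\,d\pi\,d\pi}{\int\|x-y\|_\infty^2\,dQ}\ge\frac{c\log(n+1)}{\sigma^2}\ge\frac{c\log(n+1)}{\operatorname{gap}} .$$
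This proves Theorem 2.3. ∎

Path bounds for the gap of the Diaconis–Stroock type use only the triangle and Cauchy–Schwarz inequalities, so they apply equally to metric-valued maps. In this example, every such bound therefore loses a factor of at least $c\log(n+1)$.

**Example 3.3. Gaussian data augmentation.**

Let $\pi$ have any log-concave density, and let $\sigma>0$ be arbitrary. Consider the two-block Gibbs sampler for $(X,Y)$, where $X\sim\pi$ and $Y=X+\sigma G$. Its $X$-chain is also called the proximal sampler. For this chain, $Q$ is the law of two conditionally independent copies of $X$ given $Y$.

The conditional law of $X$ is $\sigma^{-2}$-strongly log-concave. The variance inequality of Brascamp and Lieb (1976) therefore gives
$$\operatorname{gap}\cdot\operatorname{Var}_\pi f\le\mathbf E\operatorname{Var}(f(X)\mid Y)\le\sigma^2\int|\nabla f|^2d\pi .$$
So Proposition 2.6 applies with $\mu=\pi$, $\tau=\sigma$ and $b\le C\sqrt{\log(n+1)/\operatorname{gap}}$.

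Between $Z_{i-1}$ and $Z_i$, insert a fresh draw from the law of $X$ given $Y=Y_i$. Each of the $2b$ steps then has law exactly $Q$. After conditioning as in (5), Proposition 1.1 applies with $R=4b$ and $M=2$. Hence, for every log-concave target and every step size,
$$\frac1k\le\rho\le C\,\frac{\sqrt{\log(n+1)}}k .$$
The proof of Theorem 2.2 also applies to this chain, with a universal constant.
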